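\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{framed}
\newtheorem{observation}{Observation}

\begin{document}

\title{Rank Guarantees for Incentive Compatible Influential Agent Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rank Guarantees for Influential Agent Selection}
\institute{}
\maketitle

\begin{abstract}
A planner wants to select an agent of large progeny in a directed acyclic graph (DAG) on $n$ agents, who may hide their out-edges. Known incentive compatible (IC) mechanisms obtain a constant fraction of the maximum progeny. We study how close to the top of the ranking by progeny an IC mechanism can get. For $k\le n/1024$, we prove that in the worst case every IC mechanism selects one of the top $k$ agents with probability at most $1/(1+\Omega(n/k^{3/2}))$. Hence a constant probability requires $k=\Omega(n^{2/3})$. We also prove that the worst-case expected rank is $\Omega(n^{4/5})$, where selecting nobody counts as rank $n$. A polynomial-time IC mechanism, the Relay Mechanism, matches these bounds up to logarithmic factors on all DAGs, and up to constant factors on DAGs with at most one path between any two agents. In contrast, root mechanisms, which include the Geometric Mechanism of Zhang, Zhang and Zhao, have worst-case expected rank $\Omega(n)$.
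\end{abstract}

\section{Introduction}
Prizes in citation and referral networks are meant for the agents who are followed, directly or indirectly, by the most others. The size of this following is called an agent's progeny. When the edges are reported by the agents, an agent can lower the progeny of her competitors by concealing that she follows them. A selection mechanism is incentive compatible (IC) if doing so never raises her chance of being selected.

Zhang, Zhang and Zhao~\cite{ZZZ21} introduced this problem for directed acyclic graphs (DAGs) in which agents can only hide edges. Their Geometric Mechanism obtains half of the maximum progeny in expectation. They also state an upper bound of $1/(1+\ln 2)$ under a fairness condition, and Zhao, Zhang and Zhao~\cite{ZZZ23} later gave a logarithmic mechanism with ratio $1/(1+\ln 2)$. Both are \emph{root mechanisms}: they only select agents who would be first after hiding all their edges. It is conjectured in~\cite{ZZZ21} that neither the restriction to root mechanisms nor fairness lowers the best achievable ratio.

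A ratio does not say how many better candidates were passed over. On a path with $n$ agents, the Geometric Mechanism puts almost all its probability on agents of rank about $n/2$. This paper determines how far that can be improved, up to logarithmic factors. We consider two measures: the probability of selecting one of the top $k$ agents, and the expected rank of the selected agent. The uniform lottery achieves $k/n$ and $(n+1)/2$. We know of no earlier IC mechanism for DAGs that beats either value by more than a constant factor, and of no earlier impossibility result for these measures in this model.

\subsection{Our Contributions}
Call a DAG \emph{single-path} if it has at most one directed path between any two agents. For $1\le k\le n/1024$, we show that the best probability $s$ with which an IC mechanism can guarantee a top-$k$ agent satisfies
\begin{equation}\label{eq:main}
\frac{1}{1+C\lambda n/k^{3/2}}\ \le\ s\ \le\ \frac{1}{1+c\,n/k^{3/2}}.
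\end{equation}
Here $c,C>0$ are absolute constants, $\lambda=1+\log_2 n$ for all DAGs, and $\lambda=1$ for single-path DAGs. If selecting nobody counts as rank $n$, the optimal worst-case expected rank lies between $\Omega(n^{4/5})$ and $O(\lambda^{2/5}n^{4/5})$. On single-path DAGs it is therefore $\Theta(n^{4/5})$.

The impossibility result assumes only incentive compatibility. It uses a random tree in which about $n/\sqrt{k}$ agents can each hide one edge and then blend in with the top agents. The matching Relay Mechanism passes the probability of each top agent to about $\sqrt{k}$ agents who could overtake her.

We also examine the two conjectures of~\cite{ZZZ21} with rank in place of the ratio. The analogue of the first is false: no root mechanism guarantees a top-$k$ agent with probability above $12k/n$. The analogue of the second holds to the precision of~\eqref{eq:main}, because the Relay Mechanism can be made fair. We do not decide the conjectures for the ratio itself. Finally, on forests a top-$k$ agent can be selected with probability $(k-1)/(k+1)$ for every $n\ge k$. The polynomial barrier thus comes from agents who hide some edges and keep others.

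\subsection{Other Related Work}
\subsubsection{Selection by progeny.}
Babichenko et al.~\cite{BDT18} studied IC selection for an influence measure based on random walks. For progeny in forests, where agents may also redirect their edges, they gave mechanisms with constant ratio and an upper bound of $4/5$~\cite{BDT20}. The idea of considering the agents who can become first by hiding edges comes from~\cite{BDT20,ZZZ21}. We apply it separately to the followers of each agent.

\subsubsection{Other objectives.}
Selection by in-degree has been studied with multiplicative~\cite{AFPT11,FK15}, additive~\cite{CCP19} and axiomatic~\cite{HM13} goals. The closest ordinal goal is that of Babichenko et al.~\cite{BDT20c}, who want to identify a top fraction of the agents by their average reviews. There an edge affects one score, whereas in our model it may affect almost all of them. Without incentives, the expected rank is a classical objective in the secretary problem~\cite{CMRS64}.

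\section{The Model}
We use the model of~\cite{ZZZ21}. A network is a DAG $G$ on the agents $N=\{1,\dots,n\}$, where an edge $(i,j)$ means that $i$ follows $j$. Let $P_i(G)$ be the set of agents with a path to $i$, including $i$. The \emph{progeny} of $i$ is $p_i(G)=|P_i(G)|$. Let $R_i(G)$ be the set of agents other than $i$ that $i$ reaches. We omit $G$ when it is clear.

Agent $i$ \emph{beats} $j$, written $i\succ j$, if $p_i>p_j$, or if $p_i=p_j$ and $i<j$. The \emph{rank} of $i$ is $r_i=1+|\{j:j\succ i\}|$, and the \emph{top $k$} agents are those of rank at most $k$. The \emph{weak rank} of $i$ is $1+|\{j:p_j>p_i\}|$, which is at most $r_i$. Our impossibility results hold even for weak ranks, so they do not depend on tie-breaking.

An \emph{$i$-deviation} of $G$ is a graph obtained by deleting some out-edges of $i$. Deleting all of them gives $G^{-i}$. We consider three families of graphs: all DAGs, single-path DAGs, and \emph{forests}, which are the DAGs where every agent has at most one out-edge. Each family is closed under deviations.

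\begin{definition}
A \textbf{selection mechanism} for a family assigns to each graph $G$ in it probabilities $x_i(G)\ge0$ with $\sum_i x_i(G)\le1$. It is \textbf{incentive compatible (IC)} if $x_i(G)\ge x_i(G')$ for every $G$, every $i$ and every $i$-deviation $G'$ of $G$.
\end{definition}

\begin{definition}
The \textbf{top-$k$ probability} and the \textbf{expected rank} of a mechanism are, respectively,
\[
\min_G\sum_{i:\,r_i(G)\le k}x_i(G)
\quad\text{and}\quad
\max_G\Big[\sum_i x_i(G)r_i(G)+n\Big(1-\sum_i x_i(G)\Big)\Big],
\]
where $G$ ranges over the graphs of the family with $n$ agents.
\end{definition}

An agent $i$ is \emph{influential} if she has rank $1$ in $G^{-i}$~\cite{ZZZ21}. We need a pairwise version of this notion.

\begin{definition}
Agent $v$ is a \textbf{challenger} of $w$ in $G$ if $w$ beats $v$ in $G$ and $v$ beats $w$ in $G^{-v}$. The set of challengers of $w$ is $C_w(G)$.
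\end{definition}

Three observations will be used throughout.

\begin{observation}\label{ob:basic}
\begin{enumerate}
\item[(a)] If $j\in R_i$, then $p_j>p_i$. Hence, if $i\succ j$, no path starting at $i$ contains $j$.
\item[(b)] Let $G'$ be an $i$-deviation of $G$, and let $X=R_i(G)\setminus R_i(G')$. Every $j\notin X$ has the same progeny in both graphs, and $r_j(G)-|X|\le r_j(G')\le r_j(G)$.
\item[(c)] If $G'$ arises from $G$ by deleting edges and $j\notin R_i(G')$, then $p_j(G')\le p_j(G^{-i})$.
\end{enumerate}
\end{observation}
\begin{proof}
In (a), $P_i\subseteq P_j\setminus\{j\}$. For (b), consider a path to $j\notin X$ that uses a deleted edge. Then $j\in R_i(G)$, and so $j\in R_i(G')$. The part of the path up to $i$ survives, and it can be continued to $j$ in $G'$. Thus only agents in $X$ lose progeny. Nobody gains progeny, so the rank bounds follow. In (c), no path to $j$ in $G'$ uses an out-edge of $i$. \qed
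\end{proof}

By (b), every challenger of $w$ reaches $w$. The next observation is the analogue of the fact that the influential agents lie on one path~\cite{ZZZ21}.

\begin{observation}\label{ob:chain}
If $u,v\in C_w$ and $v\succ u$, then $u\in C_v$. In particular, $u$ reaches $v$.
\end{observation}
\begin{proof}
A path from $v$ to $w$ does not contain $u$, so it survives in $G^{-u}$. In that graph, $u\succ w\succ v$. \qed
\end{proof}

From now on, $\lambda=1+\log_2n$ for the family of all DAGs, and $\lambda=1$ for single-path DAGs.

\begin{observation}\label{ob:bypass}
Let $v_1\succ\dots\succ v_t$ be any challengers of $w$. There are at most $\lambda-1$ indices $i<t$ such that $v_{i+1}$ reaches $w$ in $G^{-v_i}$.
\end{observation}
\begin{proof}
Take such an index, and write $v=v_i$ and $u=v_{i+1}$. There is a path from $u$ to $w$ through $v$ and another that avoids $v$. This is impossible in a single-path DAG. In a general DAG, the disjoint sets $P_u$ and $P_w\setminus P_v$ both reach $w$ in $G^{-v}$. Since $v\in C_w$, we get $p_u+p_w-p_v\le p_v$, that is,
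\[p_w-p_u\ge2(p_w-p_v).\]
The numbers $p_w-p_{v_i}$ lie in $[1,n]$ and are nondecreasing in $i$, so they double at most $\log_2n$ times. \qed
\end{proof}

\section{Relay Mechanism}
A lottery over the top agents is not IC, because a long chain of agents may each be able to reach the top by hiding edges. We therefore pass the probability of a top agent to her nearest challengers, provided that their ranks are good. To receive much probability in this way, a manipulator must keep paths to many agents, and few manipulators can do so. We then grant each agent at least what any manipulation would bring her, and scale all probabilities down by a fixed factor.

Fix an integer $K$ with $1\le K\le n$, and let $m=\lceil\sqrt K\rceil$. Define
\[
g(r)=\frac{2\max\{K+1-r,0\}}{K(K+1)},\qquad
h(r)=\min\Big\{1,\frac{\max\{4K-r,0\}}{K}\Big\}.
\]
Both functions are nonincreasing. We have $\sum_{r=1}^n g(r)=1$ and $g\le2/K$, and $g$ is $(2/K^2)$-Lipschitz. The function $h$ is $(1/K)$-Lipschitz. It equals $1$ for $r\le3K$ and $0$ for $r\ge4K$.

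Let $C^m_w$ consist of the $m$ best-ranked challengers of $w$, or of all of them if there are fewer. Put
\[
\tau_{wv}=\begin{cases}g(r_w)h(r_v)/m,&v\in C^m_w,\\0,&\text{otherwise,}\end{cases}
\qquad
\kappa_w=1-\frac1m\sum_{v\in C_w^m}h(r_v).
\]
Agent $w$ starts with the mass $g(r_w)$, sends $\tau_{wv}$ to each $v$, and keeps the fraction $\kappa_w\in[0,1]$. The result,
\[\pi_v=g(r_v)\kappa_v+\sum_w\tau_{wv},\]
is a probability distribution supported on the top $4K$ agents.

\begin{example}
Let $G$ be a path with $n\ge20$ agents, and let $K=4$, so $m=2$. The top four agents start with $0.4$, $0.3$, $0.2$ and $0.1$. Each of them splits her mass between the next two agents in the ranking. So $\pi$ gives $0$, $0.2$, $0.35$, $0.25$, $0.15$ and $0.05$ to the top six agents. An agent who becomes first by hiding her edge also passes on all her mass.
\end{example}

In general, $\pi$ is not IC. To repair it, we use three notions.
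\begin{itemize}
\item An out-edge $e=(v,y)$ of $v$ \emph{leads to} $w$ if $y\in P_w$. We write $G^e$ for the $v$-deviation in which $v$ keeps only $e$.
\item Agent $v$ is \emph{close to} $w$ if $v\in C_w$ and some edge $(v,y)$ leading to $w$ satisfies $|(\{y\}\cup R_y)\cap C_w|<m$.
\item Agent $v$ is \emph{sparse} if fewer than $m$ of her challengers have rank at most $2K$ in $G^{-v}$.
\end{itemize}

\begin{framed}
\noindent\textbf{Relay Mechanism}

\noindent\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item Given the reported graph $G$, let $\alpha_{wv}=0$ if $v$ is not close to $w$. Otherwise let
\[\alpha_{wv}=\frac1m\max_e\ g(r_w(G^e))\,h(r_v(G^e)),\]
where $e$ ranges over the out-edges of $v$ that lead to $w$.
\item Let $\beta_v=g(r_v(G^{-v}))\,\kappa_v(G)$ if $v$ is sparse, and $\beta_v=0$ otherwise.
\item With $Z=1+36\lambda n/K^{3/2}$, select each agent $v$ with probability
\[x_v=\frac1Z\Big(\beta_v+\sum_w\alpha_{wv}\Big).\]
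\end{enumerate}
\end{framed}

Only the graphs $G$, $G^{-v}$ and $G^e$ are inspected, so the mechanism runs in polynomial time. Theorem~\ref{thm:ic} shows that no deviation helps. Theorem~\ref{thm:relay} shows that the $x_v$ sum to at most $1$ and gives the guarantee.

\begin{theorem}\label{thm:ic}
The Relay Mechanism is incentive compatible.
\end{theorem}
\begin{proof}
Let $G'$ be a $v$-deviation of $G$. Since $Z$ does not depend on the graph, it suffices to compare the terms one at a time.

The challengers of $v$ and their order depend only on the subgraph on $P_v$, which is unchanged. Whether $v$ is sparse and the value $r_v(G^{-v})$ are also unchanged. By Observation~\ref{ob:basic}(b), each $u\in C_v$ has $r_u(G')\le r_u(G)$. So $\kappa_v(G')\le\kappa_v(G)$, and $\beta_v(G')\le\beta_v(G)$.

Now suppose that $v$ is close to $w$ in $G'$ by the edge $(v,y)$. Then $v$ reaches $w$ in $G$ and beats $w$ in $G^{-v}$, so $v\in C_w(G)$. The paths starting at $y$ are the same in both graphs. Let $z\in\{y\}\cup R_y$ be a challenger of $w$ in $G$. In $G'$, she still reaches $w$, and she has the same progeny because $z\in R_v(G')$. Moreover, $p_w((G')^{-z})\le p_w(G^{-z})$. Thus $z\in C_w(G')$. It follows that $v$ is close to $w$ in $G$ by the same edge. Finally, every out-edge $e$ of $v$ that leads to $w$ in $G'$ does so in $G$, and $(G')^e=G^e$. Hence $\alpha_{wv}(G')\le\alpha_{wv}(G)$. \qed
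\end{proof}

\begin{theorem}\label{thm:relay}
On all DAGs with $\lambda=1+\log_2n$, and on single-path DAGs with $\lambda=1$, the Relay Mechanism satisfies $\sum_vx_v\le1$ and selects an agent of rank at most $4K$ with probability at least $1/Z$.
\end{theorem}
\begin{proof}
Fix $G$. We first show that $Zx_v\ge\pi_v$ term by term, which gives the guarantee. We then bound the total excess by $Z-1$.

\medskip\noindent\textbf{Step 1: $\alpha_{wv}\ge\tau_{wv}$ and $\beta_v\ge g(r_v)\kappa_v$.}
Let $v\in C_w^m$. She reaches only agents who beat her, and fewer than $m$ of these are in $C_w$. So $v$ is close to $w$. For any out-edge $e$ of $v$ leading to $w$, the ranks of $v$ and $w$ in $G^e$ are at most their ranks in $G$. Hence $\alpha_{wv}\ge\tau_{wv}$.

If $v$ is sparse, the second inequality follows from $r_v(G^{-v})\le r_v$. If $v$ is not sparse, we claim that $g(r_v)\kappa_v=0$. Indeed, $g(r_v)>0$ implies $|R_v|<K$. Agent $v$ has $m$ challengers of rank at most $2K$ in $G^{-v}$. By Observation~\ref{ob:basic}(b), they have rank at most $3K$ in $G$, so $\kappa_v=0$.

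\medskip\noindent\textbf{Step 2: the excess of the $\alpha$ terms.}
Fix $w$. List all her challengers as $c_1\succ c_2\succ\cdots$, and put $c_0=w$. Call $i\ge2$ exceptional if $c_i$ reaches $w$ in $G^{-c_{i-1}}$. By Observation~\ref{ob:bypass}, at most $\lambda-1$ indices are exceptional. Each of them has $\alpha_{wc_i}\le2/(Km)$.

Let $i\ge1$ be any other index with $\alpha_{wc_i}>0$. Every path from $c_i$ to $w$ contains $c_{i-1}$. So for every edge $(c_i,y)$ leading to $w$, the set $\{y\}\cup R_y$ contains $c_{i-1},\dots,c_1$. As $c_i$ is close to $w$, we get $i\le m$. Therefore $\tau_{wc_i}=g(r_w)h(r_{c_i})/m$.

Let $e$ attain the maximum in $\alpha_{wc_i}$. In $G^e$, agent $c_i$ still reaches $c_{i-1}$ and all of $R_{c_{i-1}}$. This has two consequences. First, $|R_{c_{i-1}}|<4K$, because $h(r_{c_i}(G^e))>0$. Second, passing from $G$ to $G^e$ changes the ranks of $w$ and $c_i$ by at most $\delta_i=|R_{c_i}|-|R_{c_{i-1}}|$. The Lipschitz bounds and $g\le2/K$ give
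\[\alpha_{wc_i}-\tau_{wc_i}\le\frac{4\min\{\delta_i,K\}}{K^2m}.\]
The sizes $|R_{c_i}|$ increase with $i$. So the indices with $|R_{c_{i-1}}|<4K$ form an initial segment, and their $\delta_i$, except for the last, sum to less than $4K$. Thus the values $\min\{\delta_i,K\}$ sum to at most $5K$ over these indices. Summing over $i$ and then over $w$, we obtain
\begin{equation}\label{eq:alpha}
\sum_{w,v}(\alpha_{wv}-\tau_{wv})\le n\cdot\frac{2(\lambda-1)+20}{Km}\le\frac{20\lambda n}{K^{3/2}}.
\end{equation}

\medskip\noindent\textbf{Step 3: the excess of the $\beta$ terms with $r_v\le2K$.}
Only sparse agents have an excess. The number of agents $w$ with $v\in C_w$ is $r_v-r_v(G^{-v})$. So the excess of $v$ is at most $2/K^2$ times this number, and all these $w$ have rank at most $2K$.

Fix such a $w$, and consider her sparse challengers of rank at most $2K$. Let $v$ be the best-ranked one. The others are challengers of $v$ by Observation~\ref{ob:chain}, and they have rank at most $2K$ in $G^{-v}$. As $v$ is sparse, there are fewer than $m$ others. Hence there are at most $2Km$ pairs $(w,v)$, and
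\begin{equation}\label{eq:beta1}
\sum_{v:\,r_v\le2K}\big(\beta_v-g(r_v)\kappa_v\big)\le\frac{4m}{K}.
\end{equation}

\medskip\noindent\textbf{Step 4: the $\beta$ terms with $r_v>2K$.}
Let $u_1\succ\dots\succ u_t$ be the agents with rank above $2K$ and positive $\beta$. Each $u_i$ is sparse and has rank at most $K$ in $G^{-u_i}$. By Observation~\ref{ob:basic}(b), $|R_{u_i}|>K$. For $i<j$, agent $u_j$ is a challenger of $u_i$. Otherwise $u_i$ would beat $u_j$ in $G^{-u_j}$, and so would all of $R_{u_i}$, since the paths from $u_i$ survive there.

Let $q=\lceil t/m\rceil$ and $z_i=u_{1+(i-1)m}$ for $1\le i\le q$. For $i<q$, the $m$ agents after $z_i$ in the list are challengers of $z_i$. They keep their order in $G^{-z_i}$, and the last of them is $z_{i+1}$. Since $z_i$ is sparse, $z_{i+1}$ has rank above $2K$ in $G^{-z_i}$. So the set
\[Y_i=\{y:\ y\text{ beats }z_{i+1}\text{ in }G^{-z_i}\text{ but not in }G^{-z_{i+1}}\}\]
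has more than $K$ elements. The progeny of $z_{i+1}$ is the same in $G$, $G^{-z_i}$ and $G^{-z_{i+1}}$. Together with Observation~\ref{ob:basic}(c), this shows that every $y\in Y_i$ satisfies
\begin{equation}\label{eq:Y}
z_{i+1}\in C_y(G)\qquad\text{and}\qquad z_{i+1}\text{ reaches }y\text{ in }G^{-z_i}.
\end{equation}

Discard every index $j$ with $2\le j<q$ for which $z_{j+1}$ reaches $z_1$ in $G^{-z_j}$. Since $z_2,\dots,z_q\in C_{z_1}$, Observation~\ref{ob:bypass} shows that at least $q-\lambda$ of the indices $1,\dots,q-1$ remain.

Let $i<j$ be remaining indices and let $y\in Y_i\cap Y_j$. We claim that $z_{j+1}$ reaches $y$ in $G^{-z_{i+1}}$. For $j=i+1$ this is~\eqref{eq:Y}. For $j>i+1$, take a path from $z_{j+1}$ to $y$ in $G^{-z_j}$. If it contained $z_{i+1}$, we could continue from there to $z_1$ without meeting $z_j$, and $j$ would have been discarded. This proves the claim.

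For a fixed $y$, apply Observation~\ref{ob:bypass} to her challengers $z_{i+1}$, where $i$ ranges over the remaining indices with $y\in Y_i$. By the claim, there are at most $\lambda$ such indices. Double counting gives $(q-\lambda)K\le\lambda n$, so $q\le2\lambda n/K$. As $t\le mq$ and $\beta_v\le 2/K$,
\begin{equation}\label{eq:beta2}
\sum_{v:\,r_v>2K}\beta_v\le\frac{4\lambda nm}{K^2}.
\end{equation}

Since $m\le2\sqrt K$ and $K\le n$, the bounds in~\eqref{eq:beta1} and~\eqref{eq:beta2} are each at most $8\lambda n/K^{3/2}$. Adding~\eqref{eq:alpha} and $\sum_v\pi_v=1$ gives $Z\sum_vx_v\le Z$. \qed
\end{proof}

\begin{corollary}\label{cor:relay}
On all DAGs and on single-path DAGs, for every $k\le n$, some IC mechanism has top-$k$ probability at least $1/(1+O(\lambda n/k^{3/2}))$. Some IC mechanism has expected rank $O(\lambda^{2/5}n^{4/5})$.
\end{corollary}
\begin{proof}
Use $K=\lfloor k/4\rfloor$ if $k\ge4$, and the uniform lottery otherwise. The expected rank of the Relay Mechanism is at most $4K+n(1-1/Z)\le4K+36\lambda n^2/K^{3/2}$. Take $K=\lceil(\lambda n^2)^{2/5}\rceil$, which is at most $n$ for large $n$. \qed
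\end{proof}

\section{Upper Bound and Related Discussions}
We now bound the top-$k$ probability of every IC mechanism. We then turn to root mechanisms, fairness and forests.

\subsection{Upper Bound}
\begin{theorem}\label{thm:ub}
Let $1\le k\le n/1024$. Suppose that an IC mechanism selects an agent of weak rank at most $k$ with probability at least $s$ on every single-path DAG with $n$ agents. Then on some such DAG it selects an agent of weak rank above $n/256$ with probability at least $2^{-33}sn/k^{3/2}$.
\end{theorem}

The construction uses Galton--Watson trees with a spine and their depth-first walks. These are classical tools~\cite{Harris52,Kesten86,LPP95}, and we prove the estimates that we need. Set
\[
m=\max\{2,\lceil\sqrt k\rceil\}\le2\sqrt k,\qquad
\mu=1-\frac1m,\qquad a=\frac{\mu}{1+\mu},\qquad b=\frac1{1+\mu}.
\]
All trees below are rooted, the children of each vertex are ordered, and $|T|$ is the number of vertices of $T$. A \emph{bush} is a random tree in which each vertex independently has $j\ge0$ children with probability $ba^j$. The mean number of children is $\mu$. So a bush has $\mu^j$ vertices at depth $j$ in expectation, and its expected size is $m$. It equals a given tree with $E$ edges with probability $a^Eb^{E+1}$.

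The random tree $T_d$ has a \emph{spine} $v_0,\dots,v_d$, which is a path starting at the root $v_0$. Each $v_i$ is also the root of a left bush and of a right bush, and the $2(d+1)$ bushes are independent. The children of $v_i$ are those in its left bush, then $v_{i+1}$ if $i<d$, then those in its right bush.

A vertex with $j$ children has $j+1$ \emph{corners}, namely the positions before, between and after its children. The depth of a corner is that of its vertex. In $T_d$ we mark the corner between the two bushes of $v_d$. Every tree $A$ with a corner $\xi$ at depth $d$ arises from exactly one choice of bushes, and these have $|A|-d-1$ edges in total. Hence
\begin{equation}\label{eq:law}
\Pr[T_d=(A,\xi)]=a^{|A|-d-1}b^{|A|+d+1}=\omega(A)\,\mu^{-d},
\quad\text{where }\omega(A)=\frac{(ab)^{|A|}}{\mu}.
\end{equation}
The right-hand side depends on $\xi$ only through its depth, and it grows with the depth. This is why the mechanism cannot avoid the end of the spine while it selects deep vertices.

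\begin{lemma}\label{lem:tree}
For every $d\ge0$:
\begin{enumerate}
\item[(a)] $\mathbb{E}|T_d|\le2m(d+1)$;
\item[(b)] $\Pr[\,|T_d|\le m(d+1)/2\,]\le m/(d+1)$;
\item[(c)] the expected number of corners of $T_d$ at depth at least $d$ is at most $4m^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bushes cover all vertices, which gives (a).

For (b), generate the bushes one after another in depth-first order. At each step, the current vertex gets a new child with probability $a$, and we record $+1$. Otherwise it is finished, and we record $-1$. This is a random walk with independent steps of mean $-1/(2m-1)\ge-1/m$ and variance at most $1$. It first reaches $-2(d+1)$ when the last bush is finished, which is after $2|T_d|$ steps. If this happens within $m(d+1)$ steps, the walk is then at least $d+1$ below its mean. By Kolmogorov's maximal inequality, this has probability at most $m(d+1)/(d+1)^2$.

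For (c), a bush of $v_i$ has in expectation $\sum_{j\ge d-i}\mu^j=m\mu^{d-i}$ vertices whose depth in $T_d$ is at least $d$. The sum over all bushes is at most $2m^2$. The children of such vertices are again such vertices, so there are at most twice as many corners. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ub}]
Let $f$ be the largest probability, over single-path DAGs, of selecting an agent of weak rank above $n/256$. Averaging the mechanism over all relabellings of the agents, as in~\cite{BDT20c,HM13}, preserves IC and the guarantee $s$, and it does not increase $f$. So we may assume that the mechanism is invariant under relabelling. Let
\[D=\Big\lfloor\frac{n}{64m}\Big\rfloor,\qquad\gamma=1-\frac1D,\qquad\sigma=\frac\gamma\mu.\]
Since $n\ge256m^2$, we have $D\ge4m$ and $D\ge n/(128m)$. It follows that $\sigma\ge1$, $\gamma^{2D}\ge1/16$ and $\sigma^{4m}\le\mu^{-4m}\le256$.

\medskip\noindent\textbf{The graphs.}
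We turn a tree into a network by letting each vertex follow its children. For a tree $T$ with $|T|\le n/2$, let $H(T)$ consist of $T$ and of $n-|T|$ further agents who follow only its root. For trees $A,B$ with at most $n/4$ vertices each, let $G(A,B)$ consist of disjoint copies of $A$ and $B$, and of $n-|A|-|B|$ further agents who follow only the root of $A$. All these graphs are single-path DAGs.

In $G(A,B)$, a vertex of $A$ at depth $j$ has progeny $n-|A|-|B|+j+1>n/2$. All other agents have progeny at most $n/4$. If $|A|\ge k$, let $\eta(A)$ be the $k$-th largest depth of a vertex of $A$, counted with multiplicity. The agents of weak rank at most $k$ are then the vertices of $A$ with depth at least $\eta(A)$.

Call $B$ \emph{admissible} if $n/256<|B|\le n/4$. For $d,\ell\ge0$, let $A$ and $B$ be independent copies of $T_d$ and $T_\ell$. Let $F(d,\ell)$ be the expectation of the variable that equals $x_{v_d}(G(A,B))$ if $|A|\le n/4$ and $B$ is admissible, and equals $0$ otherwise. Here $v_d$ is the end of the spine of $A$. We bound
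\[S=\sum_{d,\ell\ge0}\gamma^{d+\ell}F(d,\ell)\]
from both sides.

\medskip\noindent\textbf{Incentive compatibility bounds $S$ from above.}
Fix $L\ge0$ and draw $T=T_{L+1}$. For $0\le d\le L$, deleting the edge $(v_d,v_{d+1})$ splits $T$ into independent copies $A$ of $T_d$ and $B$ of $T_{L-d}$. Suppose that $|A|\le n/4$ and $B$ is admissible. Then $G(A,B)$ is a $v_d$-deviation of $H(T)$, so $x_{v_d}(G(A,B))\le x_{v_d}(H(T))$. In $H(T)$, agent $v_d$ reaches all of $B$, so her weak rank exceeds $n/256$. Summing over $d$ and taking expectations gives $\sum_{d+\ell=L}F(d,\ell)\le f$. Hence
\begin{equation}\label{eq:Supper}
S\le f\sum_{L\ge0}\gamma^L=fD.
\end{equation}

\medskip\noindent\textbf{The guarantee bounds $S$ from below.}
Let $\mathcal A$ be the set of trees with $k\le|A|\le n/4$, and let $W=\sum_{A\in\mathcal A}\omega(A)\sigma^{\eta(A)}$. Fix an admissible $B$. Every vertex has at least one corner, so~\eqref{eq:law} gives
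\begin{align*}
&\sum_{d\ge0}\gamma^d\,\mathbb{E}\big[x_{v_d}(G(T_d,B));\ |T_d|\le n/4\big]\\
&\qquad\ge\sum_{A\in\mathcal A}\omega(A)\sum_{u\in A}\sigma^{\mathrm{depth}(u)}x_u(G(A,B))\ \ge\ sW.
\end{align*}
The last step uses $\sigma\ge1$ and the guarantee on $G(A,B)$.

Let $D\le\ell<2D$. By Lemma~\ref{lem:tree}(a), $\mathbb{E}|T_\ell|\le n/16$, so $|T_\ell|>n/4$ has probability at most $1/4$. Also $m(\ell+1)/2\ge n/256$, so by Lemma~\ref{lem:tree}(b), $|T_\ell|\le n/256$ has probability at most $1/4$. Thus $T_\ell$ is admissible with probability at least $1/2$, and
\begin{equation}\label{eq:Slower}
S\ge D\cdot\frac1{16}\cdot\frac12\cdot sW.
\end{equation}

\medskip\noindent\textbf{Estimating $W$.}
Call a corner at depth $d$ of a tree $A$ \emph{good} if
\begin{enumerate}
\item[(i)] $|A|\le n/4$,
\item[(ii)] at least $k$ vertices of $A$ have depth greater than $d-4m$, and
\item[(iii)] at most $16m^2$ corners of $A$ have depth at least $d$.
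\end{enumerate}
For $D\le d<2D$, the marked corner of $T_d$ violates each condition with probability at most $1/4$. For (i) and (iii), this follows from Lemma~\ref{lem:tree}(a) and (c) by Markov's inequality. For (ii), the subtree rooted at $v_{d-4m+1}$ is a copy of $T_{4m-1}$. By Lemma~\ref{lem:tree}(b), it has more than $2m^2\ge k$ vertices with probability at least $3/4$. So the marked corner is good with probability at least $1/4$.

A tree $A$ with a good corner belongs to $\mathcal A$. It has at most $16m^2$ good corners, by (iii) applied to a good corner of least depth. By (ii), all of them have depth less than $\eta(A)+4m$. Using~\eqref{eq:law} again,
\begin{align*}
\frac D{64}&\le\sum_{d=D}^{2D-1}\gamma^d\Pr[\text{the marked corner of }T_d\text{ is good}]\\
&\le\sum_{A\in\mathcal A}\omega(A)\sum_{\xi\text{ good}}\sigma^{\mathrm{depth}(\xi)}\ \le\ 16m^2\cdot256\cdot W.
\end{align*}
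Thus $W\ge2^{-18}D/m^2$. With~\eqref{eq:Supper} and~\eqref{eq:Slower}, we conclude that
\[f\ge\frac{sW}{32}\ge\frac{sD}{2^{23}m^2}\ge\frac{sn}{2^{30}m^3}\ge\frac{sn}{2^{33}k^{3/2}},\]
as claimed. \qed
\end{proof}

\begin{corollary}\label{cor:ub}
Every IC mechanism for single-path DAGs, and hence every IC mechanism for all DAGs, has top-$k$ probability at most $1/(1+2^{-33}n/k^{3/2})$ for $k\le n/1024$. Its expected rank is $\Omega(n^{4/5})$.
\end{corollary}
\begin{proof}
Let $s$ be the top-$k$ probability. On the graph given by Theorem~\ref{thm:ub}, the two events in that theorem are disjoint. So $s+2^{-33}sn/k^{3/2}\le1$.

Now let $\rho$ be the expected rank, and let $k=\lfloor2\rho\rfloor$. If $k>n/1024$, then $\rho=\Omega(n)$. Otherwise, Markov's inequality shows that the top-$k$ probability is at least $1/2$. Theorem~\ref{thm:ub} then gives $\rho\ge(n/256)\cdot2^{-34}n/(2\rho)^{3/2}$, so $\rho^{5/2}=\Omega(n^2)$. \qed
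\end{proof}

Corollaries~\ref{cor:relay} and~\ref{cor:ub} together give~\eqref{eq:main}.

\subsection{Related Discussions}
\subsubsection{Root Mechanism.}
A root mechanism gives positive probability only to influential agents. For our measures, this restriction removes all but a constant factor of the advantage over the uniform lottery.

\begin{theorem}\label{thm:root}
Even on single-path DAGs, every IC root mechanism has top-$k$ probability at most $12k/n$ and expected rank at least $n/48$.
\end{theorem}
\begin{proof}
Let $s$ be the top-$k$ probability, and let $L=\lfloor n/(2k+4)\rfloor$. If $L=0$, the bound on $s$ is trivial. Otherwise build $H$ from a path $v_0\to\dots\to v_L$. Each $v_i$ with $i<L$ also follows $k$ new agents, called her teeth. Each $v_i$ with $i\ge1$ gets one new follower. All remaining agents follow $v_0$, whose progeny is then $p=n-L(k+2)\ge n/2$.

Let $1\le i\le L$. In $H^{-v_i}$, agent $v_i$ has progeny $p+2i$, and the $k$ teeth of $v_{i-1}$ have progeny $p+2i-1$. Every other agent has less, since those who were cut off have progeny at most $2L<p$. The teeth have no out-edges and are beaten by $v_i$, so they are not influential. Thus $v_i$ is the only influential agent of weak rank at most $k$, and $x_{v_i}(H)\ge x_{v_i}(H^{-v_i})\ge s$. It follows that $s\le1/L\le4(k+2)/n\le12k/n$.

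If the expected rank $\rho$ is below $n/2$, Markov's inequality with $k=\lfloor2\rho\rfloor$ gives $1/2\le24\rho/n$. \qed
\end{proof}

Leaving the class of root mechanisms does not require giving up the ratio of the Geometric Mechanism. The logarithmic mechanism with parameter $1/(1+\ln2)$ is IC and obtains a $1/(1+\ln2)$ fraction of the maximum progeny in expectation on every DAG~\cite[Theorems 1 and 2]{ZZZ23}. Run it with probability $(1+\ln2)/2$, and run the Relay Mechanism with $K=\lceil n^{0.7}\rceil$ otherwise. The mixture is IC and has ratio at least $1/2$. For large $n$, it selects an agent of rank $O(n^{0.7})$ with probability at least $0.15$, where a root mechanism can guarantee only $O(n^{-0.3})$.

\subsubsection{Fairness.}
Consider two graphs on the same agents that have the same influential agents, the same agent $w$ of rank $1$, and the same subgraph on $P_w$. A mechanism is fair~\cite{ZZZ21} if it always gives $w$ the same probability in both.

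\begin{proposition}
The mechanisms in Corollary~\ref{cor:relay} can be chosen to be fair.
\end{proposition}
\begin{proof}
The uniform lottery is fair and suffices for $k<8$. For $K\ge2$, modify the Relay Mechanism by giving probability $0$ to the agent of rank $1$. This is fair. It remains IC: an agent of rank $1$ has no edge to hide, and every other agent keeps her truthful probability while her deviations do not improve. The agent of rank $1$ is nobody's challenger, so her share of $\pi$ is at most $g(1)=2/(K+1)$. The top $4K$ agents therefore still receive at least $(K-1)/((K+1)Z)$, which is $1/(1+O(\lambda n/K^{3/2}))$. \qed
\end{proof}

\subsubsection{Forests.}
The hard instances for the ratio in~\cite{BDT20,ZZZ21} are forests. No argument on forests could give Theorem~\ref{thm:ub}.

\begin{proposition}
For all $k\le n$, some IC mechanism for forests has top-$k$ probability at least $(k-1)/(k+1)$.
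\end{proposition}
\begin{proof}
A \emph{sink} is an agent without an out-edge. Let $u(G)$ be the best-ranked non-sink, if there is one. Call $v$ \emph{eligible} in $G$ if the top $k$ agents are all sinks, $v$ is one of them, and $P_v$ does not contain $u(G)$. Give probability $1/(k+1)$ to each $v$ who is eligible in $G^{-v}$. If $u(G)$ is among the top $k$, give her a further $k/(k+1)$. An agent who hides her edge can receive only the first amount, which does not depend on her report. So the rule is IC.

We claim that at most one non-sink receives the first amount. Suppose that two non-sinks $v\succ v'$ do. In $G^{-v'}$, agent $v'$ beats every non-sink, including $v$. So $v'\in P_v$. By the eligibility of $v$, the agent $u=u(G^{-v})$ lies outside $P_v$, and she beats $v'$ in $G^{-v}$. In that forest $v'$ reaches only agents in $P_v$. By Observation~\ref{ob:basic}(c), the non-sink $u$ also beats $v'$ in $G^{-v'}$, a contradiction.

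If $u(G)$ is among the top $k$, she receives at least $k/(k+1)$ and no sink is eligible. Otherwise, $k-1$ or $k$ of the top $k$ agents are eligible, and no other sink is. In both cases the total probability is at most $1$ and the guarantee holds. \qed
\end{proof}

\section{Conclusion}
When agents in a DAG can hide edges, an IC mechanism needs a shortlist of about $n^{2/3}$ top agents to select from it with constant probability, and the best expected rank is about $n^{4/5}$. These orders are exact on single-path DAGs and hold up to logarithmic factors on all DAGs. Fair mechanisms attain them, while root mechanisms do not.

Two questions remain open. The first is whether the logarithmic factor, which enters only through Observation~\ref{ob:bypass}, is needed on general DAGs. The second is the optimal trade-off between the rank guarantee and the approximation ratio, for which we have only considered mixtures.

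\end{document}
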